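# Strong NP-hardness and tight approximation of regret knapsack problems with interval scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the min-max regret and the min-max relative regret knapsack problem with interval scenarios. We prove that both problems are strongly NP-hard, even when only the profits are uncertain. Both have a pseudo-polynomial 2-approximation algorithm and, assuming the Exponential Time Hypothesis, no pseudo-polynomial algorithm achieves a smaller constant ratio. On the other hand, for every fixed $\varepsilon>0$, the ratio $1+\varepsilon$ can be achieved in time quasi-polynomial in the unary size of the instance. The algorithms allow uncertainty in both the profits and the weights.

**Keywords:** knapsack problem; min-max regret; interval scenarios; strong NP-hardness; approximation.

## 1. Introduction

The items in a knapsack often have to be selected before their profits and weights are known. A selection can then be judged by its worst-case regret, which is the largest loss it can suffer compared with a selection made in hindsight. The loss is measured either in absolute or in relative terms.

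Talla Nobibon and Leus [1] classify the complexity and approximability of robust knapsack problems whose scenarios are listed explicitly. For an unbounded list, both regret criteria are strongly NP-hard; for relative regret, this is their Theorem 6.2. They point out that the classification does not carry over to interval scenarios, where the scenario set is a Cartesian product.

We extend strong NP-hardness to interval scenarios and determine how well the resulting problems can be approximated. Let $W$ be the sum of the number of items, the capacity and all upper profits. For each of the two regret criteria we prove the following.

1. The problem is strongly NP-hard, even with certain weights (Theorem 4.2).
2. The ratio 2 is achievable in time polynomial in $W$ (Proposition 6.2). Under the Exponential Time Hypothesis (ETH), no smaller constant is achievable in such time, even with certain weights (Theorem 4.4).
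3. For $0<\varepsilon\le1$, the ratio $1+\varepsilon$ is achievable in time $2^{O(\varepsilon^{-3}\log^8W)}$ (Theorem 6.7).

By the third result, the second cannot be turned into an NP-hardness statement unless NP has quasi-polynomial-time algorithms.

Section 2 defines the problems and Section 3 discusses earlier work. Sections 4 and 5 treat uncertain profits and uncertain weights separately, Section 6 treats the general case, and Section 7 concludes.

## 2. Problem statement

We write $[n]=\{1,\dots,n\}$ and $c(X)=\sum_{i\in X}c_i$. An instance consists of a set $N=[n]$ of $n\ge2$ items, an integer capacity $b$, and non-negative integers $v_i^L\le v_i^U$ and $a_i^L\le a_i^U\le b$. A scenario $s$ chooses profits $v_i^s\in[v_i^L,v_i^U]$ and weights $a_i^s\in[a_i^L,a_i^U]$, and $S$ is the set of all scenarios. Let
$$F_s(X)=v^s(X),\qquad F_s^*=\max\{F_s(Y):Y\subseteq N,\ a^s(Y)\le b\}.$$
The solutions that are feasible in every scenario form the set $K=\{X\subseteq N:a^U(X)\le b\}$. We study
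$$\text{(RgKP)}\quad\min_{X\in K}Z(X),\qquad Z(X)=\max_{s\in S}\{F_s^*-F_s(X)\},$$
$$\text{(ReKP)}\quad\min_{X\in K}Z^r(X),\qquad Z^r(X)=\max_{s\in S}\frac{F_s^*-F_s(X)}{F_s^*}.$$
The second problem is called ReKP$_0$ in [1]. For this problem we assume that $F_s^*>0$ for all $s$.

Put $d_i=v_i^U-v_i^L$ and $W=n+b+v^U(N)$. An algorithm is pseudo-polynomial if its running time is polynomial in $W$. All algorithms are deterministic, and ETH is the hypothesis that 3-SAT has no algorithm subexponential in the number of variables.

Let $s(X)$ be the scenario with lower weights, lower profits on $X$ and upper profits outside $X$. Its optimal value is
$$G(X)=\max\{v^U(Y)-d(X\cap Y):a^L(Y)\le b\}.$$
The following standard fact allows both objectives to be evaluated in pseudo-polynomial time.

**Lemma 2.1.** *For $X\in K$, we have $Z(X)=G(X)-v^L(X)$ and $Z^r(X)=1-v^L(X)/G(X)$.*

**Proof:** Let $\alpha\in[0,1]$. In $\alpha F_s(Y)-F_s(X)$, the coefficient of $v_i^s$ is non-positive for $i\in X$ and non-negative otherwise. Hence $s(X)$ maximizes this expression, and
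$$\Psi_\alpha(X,Y):=\max_{s\in S}\{\alpha F_s(Y)-F_s(X)\}=\alpha v^L(Y)+\alpha d(Y\setminus X)-v^L(X).\tag{1}$$
Maximizing over all $Y$ with $a^L(Y)\le b$ gives $\max_s\{\alpha F_s^*-F_s(X)\}=\alpha G(X)-v^L(X)$. The two formulas follow by taking $\alpha=1$ and $\alpha=v^L(X)/G(X)$. □

## 3. Literature review

For discrete scenarios we refer to Aissi et al. [2] and to [1]. For interval scenarios, Deineko and Woeginger [3] prove that RgKP is $\Sigma_2^p$-complete, and Grüne et al. [4] recover this result in a general framework. These results concern binary encoding and do not exclude a pseudo-polynomial algorithm. Furini et al. [5] develop exact algorithms and heuristics. To our knowledge, strong NP-hardness has remained open for both criteria. Caprara et al. [6] prove strong NP-hardness of the related knapsack interdiction problem. We borrow their idea of encoding the edges of a graph by distinct pairwise sums.

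Unless $P=NP$, neither criterion has a polynomial-time approximation algorithm under binary encoding, because with certain data a solution of regret zero solves the knapsack problem. We therefore measure time in terms of $W$.

The midpoint method of Kasperski and Zieliński [7] gives a pseudo-polynomial 2-approximation for RgKP with certain weights. We know of no earlier algorithm with a smaller constant ratio, or lower bound on the ratio, for pseudo-polynomial or quasi-polynomial time. For other problems, the same authors [8] have recently obtained lower bounds, including $4/3$ for assignment under the Unique Games Conjecture.

Our lower bound starts from a theorem of Guruswami et al. [9]. Comparing labels through a code is a familiar device in parameterized inapproximability [10]. Our approximation scheme uses the classical technique of trimming a dynamic program [11]. Its analysis relies on the disambiguation argument of Alon et al. [12] and on sparse approximation by sampling, as in [13].

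## 4. Uncertainty affects only the profits of items

In this section $a^L=a^U=a$. Both of our reductions pass through the same auxiliary problem.

### 4.1 An overlap problem

**Instance:** A set $E$ of $m$ elements with positive integer labels $\lambda_e$, an integer $k\in[m]$, and sets $T_0,T_1\subseteq\{0,\dots,\lambda(E)\}$ such that the families
$$\mathcal A=\{A\subseteq E:|A|=k,\ \lambda(A)\in T_0\},\qquad\mathcal C=\{C\subseteq E:|C|\le k,\ \lambda(C)\in T_1\}$$
are non-empty.

**Goal:** Find $A\in\mathcal A$ minimizing $\mu(A)=\max_{C\in\mathcal C}|A\cap C|$.

We turn such an instance into a knapsack instance. Let $w_e=(m+1)\lambda_e+1$, so that $w(A)$ determines both $\lambda(A)$ and $|A|$. Put $b=2w(E)+1$ and $M=4m$. The items are as follows.

| Item | Weight $a$ | Profit interval |
|---|---|---|
| element $e\in E$ | $w_e$ | $[Ma,\ Ma+1]$ |
| 0-selector, for $t\in T_0$ | $b-(m+1)t-k$ | $[Ma,\ Ma]$ |
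| 1-selector, for $t\in T_1$ and $c\in\{0,\dots,k\}$ | $b-w(E)+(m+1)t+c$ | $[0,\ Ma+2k+c-m]$ |

The construction time and $W$ are polynomial in $\lambda(E)$.

Each selector has weight in $(b/2,b]$, so a feasible set contains at most one selector. The sets of weight exactly $b$ are therefore of two types:

- for $A\in\mathcal A$, the set $X_A$ consisting of $A$ and the 0-selector for $\lambda(A)$;
- for $C\in\mathcal C$, the set $Y_C$ consisting of $E\setminus C$ and the 1-selector for $(\lambda(C),|C|)$.

We call the solutions $X_A$ *proper*.

**Lemma 4.1.** *In every scenario, $Mb\le F_s^*\le Mb+3m$. For $A\in\mathcal A$,*
$$Z(X_A)=k+\mu(A)\le\frac M2,\qquad Z^r(X_A)=\frac{k+\mu(A)}{Mb+k+\mu(A)}\le\frac1{2b}.$$
*Every other feasible solution has regret at least $M$ and relative regret at least $1/b$ in the scenario with all profits at their lower bounds.*

**Proof:** We have $v^L(X_A)=Mb$, and every feasible $Y$ satisfies $v^U(Y)\le Ma(Y)+3m$. This proves the bounds on $F_s^*$. Since $M>3m$, it also shows that an optimal solution of any scenario has weight $b$.

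Under $s(X_A)$, a set $X_{A'}$ has profit $Mb+|A'\setminus A|\le Mb+k$. A set $Y_C$ has profit
$$Mb+(2k+|C|-m)+|E\setminus(A\cup C)|=Mb+k+|A\cap C|.\tag{2}$$
Thus $G(X_A)=Mb+k+\mu(A)$, and Lemma 2.1 gives the formulas.

A feasible $X$ that is not proper has weight below $b$ or contains a 1-selector. In either case $v^L(X)\le M(b-1)$, which proves the last claim. □

### 4.2 Strong NP-hardness

**Theorem 4.2.** *RgKP and ReKP with interval scenarios are strongly NP-hard, even when the weights are certain.*

**Proof:** We reduce from INDEPENDENT SET. Consider a graph on $E=[m]$ with at least one edge, and an integer $k$ with $2\le k\le m$. Put
$$\kappa=m^2+1,\qquad\lambda_i=1+\kappa i+\kappa^2i^2.$$
Let $T_0=\{0,\dots,\lambda(E)\}$, and let $T_1$ consist of the numbers $\lambda_i+\lambda_j$ for all edges $\{i,j\}$.

The number $\lambda(C)$ determines $|C|$, $\sum_{i\in C}i$ and $\sum_{i\in C}i^2$. A two-element set is determined by the last two sums. Hence $\mathcal C$ is exactly the edge set, while $\mathcal A$ contains all sets of $k$ vertices. Such a set $A$ is independent if and only if $\mu(A)\le1$.

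Since $3m(k+1)<Mb$, we have
$$\frac{k+1}{Mb}<\frac{k+2}{Mb+3m}.\tag{3}$$
By Lemma 4.1, an independent set of size $k$ exists if and only if $\min Z\le k+1$, and also if and only if $\min Z^r\le(k+1)/(Mb)$. The number of items and all data are polynomial in $m$. □

The proof applies to a whole range of scenario sets. Let $S_0$ contain the scenario with all lower profits and, for each edge $C$, the scenario with upper profits on $Y_C$ and lower profits elsewhere. In the latter scenario, the profit of $Y_C$ still exceeds that of $X_A$ by $k+|A\cap C|$. By Lemma 4.1 and (3), both thresholds therefore work for every scenario set $S'$ with $S_0\subseteq S'\subseteq S$. The explicit list $S'=S_0$ gives Theorem 6.2 of [1].

### 4.3 The ratio two cannot be improved

An instance of 2-CSP has a set $V$ of $h$ variables over an alphabet $\Sigma$. Constraint $j$ specifies two distinct variables $y_j,y_j'$ and a set $R_j\subseteq\Sigma^2$ of allowed pairs. We use the following consequence of the time lower bound $f(h)|\Sigma|^{h^{\Omega(1)}}$ in [9, Corollary 1.3].

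**Theorem 4.3** (Guruswami et al. [9]). *Assume ETH. Let $\sigma\in(0,1)$ be a constant and let $f$ be computable. No algorithm with running time $f(h)|\Sigma|^{O(\log h)}$ finds, for every satisfiable 2-CSP instance with $h$ variables and $O(h)$ constraints, an assignment satisfying at least a fraction $\sigma$ of the constraints.*

**Theorem 4.4.** *Assume ETH. For every constant $\rho<2$, neither RgKP nor ReKP with interval scenarios has a pseudo-polynomial $\rho$-approximation algorithm, even when the weights are certain.*

The proof needs two lemmas. Fix $\varepsilon\in(0,1/4]$ such that $1/\varepsilon$ is an integer and
$$\rho<(1-\varepsilon)\frac{2-2\varepsilon}{1+2\varepsilon}.\tag{4}$$
Define the constants
$$\delta=\varepsilon^2/64,\qquad q=4^{1/\delta},\qquad p=\lceil5\varepsilon^{-2}\ln(2q^2)\rceil.$$
Below, $f$ denotes a computable function that may change from one occurrence to the next.

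Take a satisfiable instance as in Theorem 4.3. We may assume that every variable occurs in a constraint. Repeat all constraints equally often so that their number $k=O(h)$ is a multiple of $1/\varepsilon$ and satisfies
$$2q^h\le e^{\varepsilon^2k/2}.\tag{5}$$

Let $t$ be the least positive multiple of $2^k$ with $2^t\ge|\Sigma|$. We choose functions $g_1,\dots,g_t:\Sigma\to[q]$ such that any two distinct letters collide under at most $\delta t$ of them. This can be done greedily, one letter at a time. Indeed, the fraction of vectors in $[q]^t$ that agree with a given vector in more than $\delta t$ positions is at most $2^tq^{-\delta t}=2^{-t}$. The construction takes time $f(h)|\Sigma|^{O(1)}$.

A *word* is a sequence of $k$ symbols from $[q]^2$. A *codeword* is a word $(\psi(y_j),\psi(y_j'))_{j\in[k]}$ with $\psi:V\to[q]$, so there are at most $q^h$ codewords. A word is *far* if it agrees with every codeword in at most $\varepsilon k$ positions.

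A *selection* $x$ picks a pair $(x_j,x_j')\in R_j$ for each $j$, not necessarily consistently. It defines the words
$$u^i(x)=\bigl(g_i(x_j),g_i(x_j')\bigr)_{j\in[k]},\qquad i\in[t].$$

**Lemma 4.5.** *Suppose that every assignment using only letters that occur in $x$ satisfies at most $\delta^3k$ constraints. Then at least half of the words $u^i(x)$ are far.*

**Proof:** Let $k_y$ be the number of constraints containing the variable $y$, so that $\sum_yk_y=2k$. Let $\pi_y(a)$ be the fraction of these constraints in which $x$ gives $y$ the letter $a$. Call $a$ *light* for $y$ if $\pi_y(a)<\delta$.

Draw the variables independently from the distributions $\pi_y$. A constraint in which neither selected letter is light is satisfied with probability at least $\delta^2$. There are therefore at most $\delta k$ such constraints.

Let $\theta_{y,i}$ be the largest $\pi_y$-mass of light letters with a common image under $g_i$. Then
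$$\theta_{y,i}^2\le\sum_{\substack{a,a'\text{ light}\\ g_i(a)=g_i(a')}}\pi_y(a)\pi_y(a').$$
The terms with $a=a'$ sum to at most $\delta$. The other terms sum to at most $\delta$ on average over $i$. Hence the average of $\theta_{y,i}$ over $i$ is at most $\sqrt{2\delta}$.

The word $u^i(x)$ agrees with any codeword in at most $\delta k+\sum_yk_y\theta_{y,i}$ positions. The average of this bound is at most
$$(\delta+2\sqrt{2\delta})k\le4\sqrt\delta\,k=\varepsilon k/2.$$
Markov's inequality completes the proof. □

We next make far words detectable by counting. A *register* is a pair $r=(i,\ell)$ with $\ell\in[p]$, equipped with sets $B_{r,1},\dots,B_{r,k}\subseteq[q]^2$. For a word $u$, put
$$z_r(u)=\{j\in[k]:u_j\in B_{r,j}\}.$$
The register $r$ *guards* a set $J\subseteq[k]$ if $z_r(c)\cap J\ne\emptyset$ for every codeword $c$. A set of registers is a *test* if every $J$ of size $2\varepsilon k$ is guarded by one of its members. Every superset of a test is a test.

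**Lemma 4.6.** *The sets $B_{r,j}$ for $r\in[2^k]\times[p]$ can be chosen with the following property. Whenever at least half of the words $u^1,\dots,u^{2^k}$ are far, there is a set $D\subseteq[k]$ with $|D|\le2\varepsilon k$ such that*
$$I_D=\{(i,\ell):z_{(i,\ell)}(u^i)\subseteq D\}$$
*is a test.*

**Proof:** Put each symbol in each $B_{r,j}$ independently with probability $\varepsilon$. Fix the words, and fix a map that assigns to each $D$ of size at most $2\varepsilon k$ a set $J(D)$ of size $2\varepsilon k$. We say that $r=(i,\ell)$ *fails* if either $|z_r(u^i)|>2\varepsilon k$, or $r$ does not guard $J(z_r(u^i))$.

Suppose that $u^i$ is far. By Chernoff's bound, the first event has probability at most $e^{-\varepsilon k/3}$. Now condition on $z_r(u^i)=D$, where $|D|\le2\varepsilon k$. A codeword $c$ differs from $u^i$ in at least $\varepsilon k$ positions $j\in J(D)$. At these positions, the events $c_j\in B_{r,j}$ are independent of each other and of the conditioning. By (5), the probability that $r$ fails is thus at most
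$$e^{-\varepsilon k/3}+q^h(1-\varepsilon)^{\varepsilon k}\le2q^he^{-\varepsilon^2k}\le e^{-\varepsilon^2k/2}.$$

Different registers are independent, so all of them fail with probability at most $\exp(-\varepsilon^2pk2^k/4)$. There are at most $(2q^2)^{k2^k}$ choices for the words and the map. By the definition of $p$ and the union bound, we can fix the sets so that, for every such choice, some register does not fail.

Suppose that no $I_D$ is a test for some admissible words. Choose $J(D)$ to be a set that no member of $I_D$ guards. Then every register fails, which is a contradiction. □

These sets can be found by exhaustive search in time $f(h)$. We split $[t]$ into blocks of $2^k$ indices and use a copy of them in each block. This gives $tp$ registers.

**Proof of Theorem 4.4:** We build an overlap instance. Its elements are the triples $(j,a,a')$ with $(a,a')\in R_j$. Such an element *occupies* the register $r=(i,\ell)$ if $(g_i(a),g_i(a'))\in B_{r,j}$.

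Labels have $k+tp$ digits in base $k+1$, one for each constraint and one for each register. The label of $(j,a,a')$ has digit 1 at constraint $j$ and at the registers it occupies, and digit 0 elsewhere. Adding at most $k$ labels produces no carries. Among the integers in $\{0,\dots,\lambda(E)\}$ with at most $k+tp$ digits, we define two sets:

- $T_0$ contains those whose constraint digits all equal 1;
- $T_1$ contains 0 and those for which the registers with digit 0 form a test.

Thus $\mathcal A$ is the set of selections. A non-empty set of at most $k$ elements belongs to $\mathcal C$ exactly when the registers it leaves unoccupied form a test. Since $p$ is constant and $t\le2^k+\log_2|\Sigma|$,
$$\lambda(E)\le k|\Sigma|^2(k+1)^{k+tp}\le f(h)|\Sigma|^{O(\log h)}.$$
Within a time bound of the same form, we can construct the knapsack instance of Section 4.1 and run a pseudo-polynomial $\rho$-approximation algorithm on it.

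Let $A^*$ be the selection given by a satisfying assignment. All words $u^i(A^*)$ are codewords. Suppose that some $C\in\mathcal C$ contains the elements of $A^*$ for a set $J$ of $2\varepsilon k$ constraints. Some register $r=(i,\ell)$ that is unoccupied by $C$ guards $J$. But then $z_r(u^i(A^*))$ meets $J$, so $C$ occupies $r$. This contradiction shows that $\mu(A^*)<2\varepsilon k$.

As $\rho<2$, Lemma 4.1 implies that the algorithm returns a proper solution $X_A$. For either criterion, the same lemma gives
$$\rho\ge\Bigl(1-\frac1b\Bigr)\frac{k+\mu(A)}{k+\mu(A^*)}.$$
Since $b>k\ge1/\varepsilon$, it follows from (4) that $\mu(A)<(1-2\varepsilon)k$.

Suppose that at least half of the words $u^i(A)$ are far. The same then holds within some block, and Lemma 4.6 provides a set $D$. Let $C$ consist of the elements of $A$ for the constraints outside $D$. It occupies no register of the test $I_D$, so $C\in\mathcal C$. Hence $\mu(A)\ge|C|\ge(1-2\varepsilon)k$, which is a contradiction.

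By Lemma 4.5, one of the at most $(2k)^h$ assignments that use only letters of $A$ satisfies more than $\delta^3k$ constraints. We find it by enumeration, contradicting Theorem 4.3 with $\sigma=\delta^3$. □

## 5. Uncertainty affects only the weights of items

Here $d=0$, so $G(X)$ does not depend on $X$. By Lemma 2.1, both criteria reduce to the deterministic knapsack problem with weights $a^U$. They can therefore be solved in pseudo-polynomial time.

## 6. General case

We now allow intervals for both the profits and the weights.

### 6.1 A pseudo-polynomial 2-approximation

We use a parametric form of the midpoint argument of [7]. For $\alpha\in[0,1]$, let $X^\alpha$ maximize $v^L+\alpha v^U$ over $K$. Write $\hat X=X^1$ for the midpoint solution.

**Lemma 6.1.** *Every $X\in K$ satisfies $\Psi_\alpha(X^\alpha,X)\le\alpha G(X)-v^L(X)$ and $d(X\triangle\hat X)\le2Z(X)$.*

**Proof:** By (1),
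$$\Psi_\alpha(X,X^\alpha)-\Psi_\alpha(X^\alpha,X)=(v^L+\alpha v^U)(X^\alpha)-(v^L+\alpha v^U)(X)\ge0.$$
Also $\Psi_\alpha(X,X^\alpha)\le\alpha G(X)-v^L(X)$, because $a^L(X^\alpha)\le b$. This proves the first claim. The second follows from $d(X\triangle\hat X)=\Psi_1(X,\hat X)+\Psi_1(\hat X,X)$. □

**Proposition 6.2.** *RgKP and ReKP with interval scenarios have pseudo-polynomial 2-approximation algorithms.*

**Proof:** Let $X^*$ be optimal. For RgKP, Lemma 6.1 gives $F_s(X^*)-F_s(\hat X)\le Z(X^*)$ for all $s$. Hence $Z(\hat X)\le2Z(X^*)$.

For ReKP, take $\alpha=v^L(X^*)/G(X^*)=1-Z^r(X^*)$. Lemma 6.1 gives
$$F_s(X^\alpha)\ge\alpha F_s(X^*)\ge\alpha^2F_s^*\qquad\text{for all }s.$$
Thus $Z^r(X^\alpha)\le1-\alpha^2\le2Z^r(X^*)$. The number $\alpha$ is a quotient of two integers in $[0,W]$, so we can try all candidates and keep the best solution. □

### 6.2 Exchanges between sets of items

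The approximation scheme rests on the fact that solutions can behave in only a few essentially different ways against a competing solution. To prove this, we modify competing solutions without changing their totals
$$\omega(X)=\bigl(a^L(X),a^U(X),v^L(X),v^U(X)\bigr).$$
Note that $\omega(X)$ determines $d(X)$.

The vector $\omega(X)$ takes at most $(W^2+1)^4$ values. Let $\tau=O(\log W)$ be the least integer with $2^\tau>(W^2+1)^4$. An *exchange* is a pair $(P',Q')$ of disjoint sets with $\omega(P')=\omega(Q')$ and $1\le|P'|+|Q'|\le\tau$. Any $\tau$ items have two distinct subsets with equal totals, and removing their intersection leaves an exchange.

A pair $(P,Q)$ of disjoint subsets of $N$ is *free* if there is no exchange with $P'\subseteq P$ and $Q'\subseteq Q$. The next lemma is an application of the disambiguation argument of Alon et al. [12], which we reproduce.

**Lemma 6.3.** *There is a family $\mathcal H$ of $2^{O(\log^3W)}$ subsets of $N$ such that, for every free pair $(P,Q)$, some $H\in\mathcal H$ contains $P$ and is disjoint from $Q$.*

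**Proof:** A class $\mathcal P$ of free pairs *shatters* $J\subseteq N$ if, for each $J'\subseteq J$, it contains a pair $(P,Q)$ with $J'\subseteq P$ and $J\setminus J'\subseteq Q$. Let $\operatorname{sh}(\mathcal P)$ be the number of shattered sets. A shattered set contains no exchange, so $\operatorname{sh}(\mathcal P)\le(n+1)^\tau$. If $\mathcal P$ is non-empty, then $\operatorname{sh}(\mathcal P)\ge1$.

For an item $i$, let $\mathcal P^+$ and $\mathcal P^-$ be the subclasses with $i\in P$ and $i\in Q$, respectively. A set shattered by either subclass omits $i$. If both shatter $J$, then $\mathcal P$ shatters both $J$ and $J\cup\{i\}$. Hence
$$\operatorname{sh}(\mathcal P)\ge\operatorname{sh}(\mathcal P^+)+\operatorname{sh}(\mathcal P^-).$$

Given a free pair $(P,Q)$, start with the class $\mathcal P$ of all free pairs and scan $i=1,\dots,n$. By default, put $i$ in $H$ exactly when $\operatorname{sh}(\mathcal P^+)\ge\operatorname{sh}(\mathcal P^-)$. If this would omit an item of $P$ or include an item of $Q$, reverse the decision and replace $\mathcal P$ by the subclass containing $(P,Q)$.

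Each reversal at least halves $\operatorname{sh}(\mathcal P)$, so there are at most $\tau\log_2(n+1)$ reversals. Their positions determine $H$. Thus at most $(n+1)^{\tau\log_2(n+1)}$ sets $H$ arise. □

The family $\mathcal H$ is needed only in the analysis. Put $\Lambda=\ln(2|\mathcal H|)=O(\log^3W)$. The next lemma resembles the deficiency form of Hall's theorem. Up to a small error, the members of $\mathcal H$ are the only obstacles to replacing items of one set by items of another.

**Lemma 6.4.** *Let $0<\gamma\le1$ and $\delta>0$. Let $P_0,Q_0$ be disjoint sets of items with $d_i\le\delta$, and put*
$$\Delta=\max_{H\in\mathcal H}\{d(P_0\cap H)-d(Q_0\cap H)\}.$$
*There are $P\subseteq P_0$ and $Q\subseteq Q_0$ with $\omega(P_0\setminus P)=\omega(Q_0\setminus Q)$ and*
$$d(P)\le\Delta+2\gamma d(P_0)+2\tau\delta\Lambda/\gamma^2.$$

**Proof:** Let $\beta=\gamma/(\tau\delta)$ and
$$\Phi(P,Q)=\frac1\beta\ln\sum_{H\in\mathcal H}e^{\beta(d(P\cap H)-d(Q\cap H))}.$$
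Among the pairs of subsets with $\omega(P_0\setminus P)=\omega(Q_0\setminus Q)$, choose one that minimizes $\Phi(P,Q)+2\gamma d(P)$ and, subject to that, $|P|+|Q|$. Write $\Phi=\Phi(P,Q)$. Comparison with $(P_0,Q_0)$ gives
$$\Phi\le\Delta+\Lambda/\beta+2\gamma d(P_0).\tag{6}$$

Draw $H\in\mathcal H$ with probability $e^{\beta(d(P\cap H)-d(Q\cap H)-\Phi)}$, and let $\phi_i=\Pr[i\in H]$. The entropy of this distribution is at most $\Lambda$, which means that
$$\sum_{i\in P}d_i\phi_i-\sum_{i\in Q}d_i\phi_i\ge\Phi-\Lambda/\beta.\tag{7}$$

For $\theta\in[-\gamma,1]$, define
$$P_\theta=\{i\in P:\phi_i\ge\theta\},\qquad Q_\theta=\{i\in Q:\phi_i\le\theta+\gamma\}.$$
We claim that $(P_\theta,Q_\theta)$ is free. Suppose that it contains an exchange $(P',Q')$, and let $g=d(P')=d(Q')\le\tau\delta$. The random variable $\xi=d(Q'\cap H)-d(P'\cap H)$ satisfies $|\xi|\le g$ and $\mathbb E\xi\le\gamma g$. We have $\beta g\le\gamma\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Deleting the exchange from $(P,Q)$ therefore changes $\Phi$ by
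$$\beta^{-1}\ln\mathbb Ee^{\beta\xi}\le\mathbb E\xi+\beta g^2\le2\gamma g.$$
The deletion lowers $2\gamma d(P)$ by $2\gamma g$ and strictly lowers $|P|+|Q|$. This contradicts the choice of $(P,Q)$ and proves the claim.

By Lemma 6.3, some $H\in\mathcal H$ contains $P_\theta$ and avoids $Q_\theta$. Consequently,
$$\Phi\ge d(P\cap H)-d(Q\cap H)\ge d(P_\theta)-d(Q\setminus Q_\theta).$$
Integrating over $\theta\in[-\gamma,1]$ and using (7), we obtain
$$(1+\gamma)\Phi\ge\sum_{i\in P}d_i(\phi_i+\gamma)-\sum_{i\in Q}d_i\phi_i\ge\gamma d(P)+\Phi-\Lambda/\beta.$$
Hence $d(P)\le\Phi+\Lambda/(\beta\gamma)$. Together with (6) and $\gamma\le1$, this proves the lemma. □

### 6.3 A quasi-polynomial approximation scheme

For $X\subseteq I\subseteq N$ and $c\in\{0,\dots,b\}$, define
$$G_I(X,c)=\max\{v^U(Y)-d(X\cap Y):Y\subseteq I,\ a^L(Y)\le c\},$$
$$A_I(X)=X\triangle(\hat X\cap I),\qquad\rho_I(X)=d(A_I(X)).$$

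**Definition 6.5.** *Two sets $X,X'\subseteq I$ are $\eta$-close in $I$ if $\omega(X)=\omega(X')$, $\rho_I(X)=\rho_I(X')$, and*
$$|G_I(X,c)-G_I(X',c)|\le\eta\rho_I(X)\qquad\text{for all }c.$$

Closeness can be checked in pseudo-polynomial time.

**Lemma 6.6.** *Let $0<\eta\le1$. A family of subsets of $I$, no two of which are $\eta$-close, has at most $2^{O(\eta^{-3}\log^5W)}$ members.*

**Proof:** We give every $X\subseteq I$ a signature such that sets with equal signatures are $\eta$-close. The signature contains $\omega(X)$ and $\rho=\rho_I(X)$. If $\rho=0$, this suffices, since two such sets differ only in items with $d_i=0$.

For $\rho>0$, put $\gamma=\eta/6$ and $\delta=\gamma^3\rho/(\tau\Lambda)$. We add two components. The first is the set of items of $A_I(X)$ with $d_i>\delta$. It has at most $\tau\Lambda/\gamma^3$ members.

The second is a sample. Let $\sigma_i=-1$ for $i\in\hat X$ and $\sigma_i=1$ otherwise. If $i\in A_I(X)$ is drawn with probability $d_i/\rho$, then
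$$\mathbb E[\sigma_i\mathbf 1_{i\in H}]=\frac{d(X\cap H)-d(\hat X\cap I\cap H)}{\rho}.$$
Take $\nu=\lceil4\Lambda/\gamma^2\rceil$ independent draws. By Hoeffding's inequality, the sample mean differs from this expectation by more than $\gamma$ with probability at most $2e^{-2\Lambda}<1/|\mathcal H|$. Some sample is therefore accurate to within $\gamma$ for all $H\in\mathcal H$, and we add it to the signature.

The number of signatures is at most
$$W^{O(1)}(n+1)^{\tau\Lambda/\gamma^3+\nu}=2^{O(\eta^{-3}\log^5W)}.$$

Let $X$ and $X'$ have the same signature, with $\rho>0$. Every item of $X\triangle X'=A_I(X)\triangle A_I(X')$ has $d_i\le\delta$. Since $d(X)=d(X')$, we have $d(X'\setminus X)=d(X\triangle X')/2\le\rho$. The common sample gives
$$|d(X\cap H)-d(X'\cap H)|\le2\gamma\rho\qquad\text{for all }H\in\mathcal H.$$

Let $Y$ attain $G_I(X,c)$, and put
$$P_0=(X'\setminus X)\cap Y,\qquad Q_0=(X\setminus X')\setminus Y,\qquad R=(X\setminus X')\cap Y.$$
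For every $H\in\mathcal H$,
$$d(P_0\cap H)-d(Q_0\cap H)\le d(X'\cap H)-d(X\cap H)+d(R)\le2\gamma\rho+d(R).$$
Lemma 6.4 thus provides $P$ and $Q$ with $d(P)\le d(R)+6\gamma\rho$.

Obtain $Y'$ from $Y$ by removing $P_0\setminus P$ and adding $Q_0\setminus Q$. Then $\omega(Y')=\omega(Y)$ and
$$d(X'\cap Y')=d(X\cap X'\cap Y)+d(P)\le d(X\cap Y)+\eta\rho.$$
Hence $G_I(X',c)\ge G_I(X,c)-\eta\rho$. Interchanging $X$ and $X'$ completes the proof. □

**Algorithm 1** (approximation scheme for RgKP and ReKP)

1. Compute $\hat X$ and set $\eta=\varepsilon/(2\lceil\log_2n\rceil)$.
2. Split $N$ recursively into halves, obtaining a binary tree of height $\lceil\log_2n\rceil$.
3. At each leaf $\{i\}$, store the list consisting of $\emptyset$ and $\{i\}$.
4. Process the other nodes $I$ from the bottom up. Scan all unions of one set from each child's list. Store a union unless it is $\eta$-close in $I$ to a set already stored at $I$.
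5. Return the best member of $K$ in the list of the root.

**Theorem 6.7.** *For $0<\varepsilon\le1$, Algorithm 1 finds a $(1+\varepsilon)$-approximate solution to RgKP or ReKP with interval scenarios in time $2^{O(\varepsilon^{-3}\log^8W)}$.*

**Proof:** By Lemma 6.6, every list has size $2^{O(\varepsilon^{-3}\log^8W)}$. The running time is polynomial in $W$ and the list size.

We claim that, at a node $I$ of height at most $j$, every $X\subseteq I$ is $j\eta$-close to a stored set. This is clear at the leaves. If $I$ has children $I_1$ and $I_2$, then $\omega$ and $\rho$ are additive over them, and
$$G_I(X,c)=\max_{c_1+c_2=c}\{G_{I_1}(X\cap I_1,c_1)+G_{I_2}(X\cap I_2,c_2)\}.$$
By induction, $X$ is therefore $(j-1)\eta$-close to one of the scanned unions. That union is $\eta$-close to a stored set, which proves the claim.

Apply the claim at the root to an optimal solution $X^*$, and let $X'$ be the stored set. Since $\omega(X')=\omega(X^*)$, we have $X'\in K$ and $v^L(X')=v^L(X^*)$. By Lemma 6.1,
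$$G(X')\le G(X^*)+\frac\varepsilon2\,d(X^*\triangle\hat X)\le G(X^*)+\varepsilon Z(X^*).$$
Lemma 2.1 now gives $Z(X')\le(1+\varepsilon)Z(X^*)$ and
$$Z^r(X')\le\frac{(1+\varepsilon)Z(X^*)}{G(X^*)+\varepsilon Z(X^*)}\le(1+\varepsilon)Z^r(X^*).\qquad\square$$

Table 1 collects the results.

| Uncertainty | profit | weight | both |
|---|---|---|---|
| Exact solution | strongly NP-hard | weakly NP-hard | strongly NP-hard |
| Best constant ratio in time polynomial in $W$ | 2 (under ETH) | 1 | 2 (under ETH) |
| Ratio achieved in time quasi-polynomial in $W$ | $1+\varepsilon$ | 1 | $1+\varepsilon$ |

Table 1: Results for both regret criteria with interval scenarios, where $\varepsilon>0$ is any constant.

## 7. Summary and conclusions

The min-max regret and min-max relative regret knapsack problems remain strongly NP-hard when the scenario set is a product of intervals. Under ETH, the best constant ratio in pseudo-polynomial time is exactly 2, so for min-max regret the midpoint method is optimal in this sense. Time quasi-polynomial in the unary size suffices for every constant ratio above 1, even when both profits and weights are uncertain.

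The approximation scheme is a theoretical result, and we have not optimized its exponents. It remains open how far above polynomial the running time must be to achieve a ratio just below 2.
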